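\documentclass[a4paper,UKenglish]{lipics-v2019}

\title{Variable Shift SDDs for Finite Automata: A Tight Worst-Case Size Bound}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Variable Shift SDDs for Finite Automata}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Data structures design and analysis}
\keywords{Sentential decision diagram, Variable shift, Lower bound, Finite automaton, Convolutional code}
\hideLIPIcs
\nolinenumbers

\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\maketitle

\begin{abstract}
The Variable Shift SDD (VS-SDD) of Nakamura, Denzumi and Nishino stores shifted copies of a subfunction only once.
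A main motivation for it is the compilation of systems that obey the same rule at every time step.
We determine how much it saves on such systems in the worst case.
Consider the binary words of length $N$ accepted by a deterministic automaton with $S$ states, which always have an SDD of size at most $2SN$.
We show that they have a (not necessarily compressed) VS-SDD of size $O(S^3\log(1+N/S^2))$.
Our main result is a matching lower bound: for every sufficiently large $S$, one automaton requires size $\Omega(S^3\log(1+N/S^2))$ for all $N\ge C_0\log S$, where $C_0$ is an absolute constant.
This bound holds for every vtree and allows existentially quantified auxiliary variables.
For these automata, variable shift saves only a constant factor until the horizon reaches the square of the number of states, and after that point repeated squaring is optimal up to a constant factor.
\end{abstract}

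\section{Introduction}
\label{sec:intro}

The \emph{Ordered Binary Decision Diagram} (OBDD)~\cite{bryant} and the more general \emph{Sentential Decision Diagram} (SDD)~\cite{darwiche} keep a Boolean function small by storing equal subfunctions once.
The \emph{Variable Shift SDD} (VS-SDD) of Nakamura, Denzumi and Nishino~\cite{vssdd} also merges subfunctions that are copies of each other on isomorphic parts of the vtree, the tree that guides the decomposition.
It retains the polytime $\mathtt{Apply}$ operation, and it can be exponentially smaller than every equivalent SDD.

The application that motivates~\cite{vssdd} is a system evolving in time.
Since every step obeys the same rule, one hopes to pay for the rule once instead of once per step.
The evidence in~\cite{vssdd} for this application is experimental: on planning instances with horizons up to ten, the VS-SDDs have between 59\% and 97\% of the size of the SDDs.
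The vtrees in those experiments were optimized for SDDs.
This leaves open how much can be saved with the best vtree, the best encoding of the system, or a longer horizon.

We answer this question for the worst case.
We model a time-invariant system as a deterministic automaton with $S$ states that reads one binary action per step.
The function to be compiled tells whether a sequence of $N$ actions leads from the initial state to a goal state.
Unrolling the automaton gives an OBDD, and thus an SDD of size at most $2SN$.

The difficulty with sharing can be seen informally as follows.
An OBDD cuts the time axis at one point, so it remembers one state.
A segment that is to be reused at many places has two ends, so its representation must remember two states, and joining two such segments involves three.
Sharing therefore seems to have an entry cost of $S^3$, which pays off only when $SN$ exceeds $S^3$.
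However, a vtree can group the variables in any way, and its subtrees need not be time segments.
Our main task is to construct an automaton for which no grouping does better, except by a constant factor.

We prove the following.
\begin{itemize}
\item Every automaton with $S$ states has, for horizon $N$, a VS-SDD of size $O(S^3\log(1+N/S^2))$. This VS-SDD need not be compressed.
\item For every large $S$, there is an automaton with at most $S$ states that requires size $\Omega(S^3\log(1+N/S^2))$ for all $N\ge C_0\log S$ and all vtrees. The bound also holds for every encoding with auxiliary variables, such as the state variables of a planning CNF.
\item For the same automata and horizons, the smallest SDD has size $\Theta(SN)$. Hence the ratio of the optimal VS-SDD size to the optimal SDD size is $\Theta(\log(1+\tau)/\tau)$, where $\tau=N/S^2$.
\end{itemize}
In particular, time invariance alone does not guarantee more than a constant-factor saving until the horizon is exponential in the number of state bits.
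The hard automata are obtained by the probabilistic method, and the constants in the lower bounds are far from practical.
We make no claim about the particular benchmarks of~\cite{vssdd}.

Sect.~\ref{sec:related} discusses earlier work, and Sects.~\ref{sec:prelim} and~\ref{sec:vssdd} fix the definitions.
Sect.~\ref{sec:main} states the results and proves the upper bound.
Sect.~\ref{sec:hard} constructs the hard automaton, Sect.~\ref{sec:lower} derives the lower bounds, and Sect.~\ref{sec:conclusion} lists open questions.
Two lemmas are proved in the Appendix.

\section{Related Works}
\label{sec:related}

The closest work is~\cite{vssdd}, which separates VS-SDDs from SDDs exponentially and notes that the saving is at most the number of variables.
CFLOBDDs~\cite{cflobdd} also reuse a substructure on different variables.
Zhi and Reps~\cite{zhireps} showed that a CFLOBDD is at most cubically larger than the quasi-reduced OBDD with the same variable order, and that this is tight.
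Their bound concerns one fixed balanced decomposition, whereas ours has to hold for all vtrees, including the one that gives the OBDD.
For OBDDs, bounds that are tight up to constant factors were studied by Bollig and Wegener~\cite{bollig}.
Our upper bound adapts the classical idea of iterative squaring~\cite{burch}.

Lower bounds for decomposable circuits are usually proved through rectangle covers~\cite{pipat,bova}, and linear codes are a known source of hard functions for this method~\cite{duris,decolnet}.
Rectangle covers have also been used for context-free grammars, after undoing the sharing between positions at the cost of a factor equal to the word length~\cite{mengel}.
For our functions, neither examining a single vtree node nor undoing the sharing can give more than $\Omega(S)$, because the OBDD has only $2S$ elements per variable.
Instead, we add up cover bounds along a downward path of the vtree, on which nothing can be shared.

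We borrow several notions from coding theory.
The quantity $\kappa$ of Sect.~\ref{sec:prelim} is Forney's formula for the dimension of a local constraint in a minimal tree realization of a code~\cite{forney}; see also~\cite{kashyap}.
Lemma~\ref{lem:intersect} is a convolutional analogue of the defining property of intersecting codes~\cite{cohen}.
Lemma~\ref{lem:generator} is related to active distances~\cite{host}; its proof combines random coding with the standard fact that $2r$ bits describe a binary linear recurring sequence of order $r$~\cite{massey}.
We know of no earlier lower bound for VS-SDDs that captures the joint dependence on the number of states and the horizon.

\section{Preliminaries}
\label{sec:prelim}

Variables are written as $X$ and sets of variables as $\bX$.
We identify the truth values with the elements of $\Ftwo=\{0,1\}$.
The notation $[i,j]$ denotes an interval of integers, and $\log$ has base $2$.
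All constants hidden in asymptotic notation are absolute.

An \emph{automaton} $\aut$ is a complete deterministic finite automaton over $\{0,1\}$, with transition function $\delta$.
Let $\bX=\{X_1,\ldots,X_N\}$.
The function $f_{\aut,N}(\bX)$ is true iff $\aut$ accepts the word $X_1\cdots X_N$.
A function $F(\bX,\bY)$ is an \emph{encoding} of $f(\bX)$ if $f=\exists\bY\,F$.
The set $\bY$ may be empty.

Let $\code\subseteq\Ftwo^{\bX}$ be a linear code, and let $(\bZ_1,\bZ_2,\bZ_3)$ be a partition of $\bX$.
A \emph{box} is a set $B_1\times B_2\times B_3$ with $B_i\subseteq\Ftwo^{\bZ_i}$.
Let $\code_i$ consist of the codewords that vanish outside $\bZ_i$, and put
\[
\kappa(\bZ_1,\bZ_2,\bZ_3)=\dim\code-\dim\code_1-\dim\code_2-\dim\code_3 .
\]

\begin{lemma}
\label{lem:box}
Writing $\code$ as a union of boxes takes at least $2^{\kappa(\bZ_1,\bZ_2,\bZ_3)}$ boxes.
\end{lemma}
\begin{proof}
Consider a nonempty box contained in $\code$.
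Two of its words that agree outside $\bZ_i$ differ by a word of $\code_i$.
Hence $|B_i|\le|\code_i|$, and the box has at most $2^{-\kappa}|\code|$ words.
\end{proof}

\section{Variable Shift Sentential Decision Diagrams}
\label{sec:vssdd}

We recall the model of~\cite{vssdd}.
A \emph{vtree} is an ordered full binary tree with one leaf for each variable.
Its nodes are numbered in preorder.

\begin{definition}
A VS-SDD is a pair $(\alpha,k)$ of a \emph{structure} $\alpha$ and an integer \emph{offset} $k$.
Let $v$ be the vtree node numbered $k$.
The pair has one of the following forms, and it represents the function $\langle\alpha,k\rangle$.
\begin{itemize}
\item \emph{(constant)} $\alpha$ is $\top$ or $\bot$, representing true or false.
\item \emph{(literal)} $\alpha$ is $\mathbf{v}$ or $\neg\mathbf{v}$, and $v$ is a leaf. The pair represents the variable at $v$ or its negation.
\item \emph{(decomposition)} $\alpha$ is a set of \emph{elements} $([p_i,d_i],[s_i,e_i])$, and $v$ is internal.
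The \emph{primes} $(p_i,k+d_i)$ are VS-SDDs located in the left subtree of $v$, and the \emph{subs} $(s_i,k+e_i)$ are VS-SDDs located in its right subtree.
The primes are satisfiable, mutually exclusive and exhaustive.
The pair represents $\bigvee_i(\langle p_i,k+d_i\rangle\wedge\langle s_i,k+e_i\rangle)$.
\end{itemize}
\end{definition}

If unfolding this definition reaches a pair $(\beta,k')$, we say that $\beta$ \emph{occurs at} the vtree node numbered $k'$.
A stored decomposition may occur at several nodes.
The \emph{identical vtree rule} of~\cite{vssdd} requires the subtrees at these nodes to be isomorphic as ordered trees.
We impose this rule unless we say otherwise.
An SDD is the special case in which each decomposition occurs at one node only.

The \emph{size} $|\alpha|$ is the total number of elements in the stored decompositions.
A VS-SDD is \emph{compressed} if the subs of each decomposition are pairwise inequivalent.
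We do not require this; the polytime $\mathtt{Apply}$ of~\cite{vssdd} is also for the unrestricted class.
Our lower bounds cover compressed VS-SDDs as a special case.

\section{VS-SDDs of Automata}
\label{sec:main}

We first state the two bounds, and then prove the easier one.

\subsection{Statement of the Bounds}

\begin{theorem}
\label{thm:upper}
Let $\aut$ be an automaton with at most $S$ states, and let $N\ge1$.
With suitable vtrees, $f_{\aut,N}$ has an SDD of size at most $2SN$ and a (not necessarily compressed) VS-SDD of size $O(S^3\log(1+N/S^2))$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
There are constants $S_0$ and $C_0$ such that, for every $S\ge S_0$, some automaton $\aut_S$ with at most $S$ states satisfies the following for all $N\ge C_0\log S$ and all vtrees.
\begin{enumerate}
\item Every VS-SDD representing an encoding of $f_{\aut_S,N}$ has size $\Omega(S^3\log(1+N/S^2))$.
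If the vtree has no variables other than $X_1,\ldots,X_N$, this holds even without the identical vtree rule.
\item Every SDD representing an encoding of $f_{\aut_S,N}$ has size $\Omega(SN)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $S\ge S_0$, $N\ge C_0\log S$ and $\tau=N/S^2$.
The minimum VS-SDD size of $f_{\aut_S,N}$, divided by its minimum SDD size, is $\Theta(\log(1+\tau)/\tau)$.
In particular, this ratio is $\Theta(1)$ when $C_0\log S\le N\le S^2$.
\end{corollary}

\subsection{The Upper Bound: Repeated Squaring}

Squaring from single steps up to the whole horizon would cost $O(S^3\log N)$.
To reach the optimal bound, we build the segments of length up to $S$ step by step, and we stop squaring at length about $N/S$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We omit the offsets, since the vtrees described below determine them.

Take the right-linear vtree on $X_1,\ldots,X_N$.
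For a position $i<N$ and a state $p$, the function ``$X_i\cdots X_N$ is accepted from $p$'' has a decomposition with the two primes $X_i$ and $\neg X_i$.
Its subs are functions of the same kind for position $i+1$.
For $i=N$, the function is a literal or a constant.
This gives an SDD of size at most $2SN$.
It also settles the case $N\le S^2$, because $\tau\le\log(1+\tau)$ for $0\le\tau\le1$.

Now let $N>S^2$ and $h=\lceil\log(N/S^2)\rceil$.
We use segments of the lengths $1,\ldots,S$ and $2S,4S,\ldots,2^hS$.
For each such length $\ell$ we define a tree shape $V_\ell$.
For states $p,q$ we define a structure $\beta_\ell(p,q)$ on this shape, which says that the segment leads from $p$ to $q$.
For $\ell\le S$, the shape $V_\ell$ is right-linear, $\beta_1(p,q)$ is a literal or a constant, and
\[
\beta_\ell(p,q)=\{(\mathbf{v},\beta_{\ell-1}(\delta(p,1),q)),\ (\neg\mathbf{v},\beta_{\ell-1}(\delta(p,0),q))\}\qquad(2\le\ell\le S).
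\]
These structures have at most $2S^3$ elements.
For $\ell=S,2S,\ldots,2^{h-1}S$, both children of $V_{2\ell}$ have shape $V_\ell$, and
\[
\beta_{2\ell}(p,q)=\{(\beta_\ell(p,r),\beta_\ell(r,q))\mid \beta_\ell(p,r)\text{ is satisfiable}\}.
\]
The primes are exclusive and exhaustive because $\aut$ is deterministic and complete.
Each of the $h$ doublings adds at most $S^3$ elements.

Since $2^hS\ge N/S$, we can write $N-1$ as a sum of at most $S+h+1$ of our lengths.
We use at most $S$ copies of $2^hS$, at most one copy of each of $S,\ldots,2^{h-1}S$, and at most one length below $S$.
Cut $X_1\cdots X_{N-1}$ into segments of these lengths.
The vtree consists of a rightmost path ending in $X_N$, with the trees of the segments attached in order as left children.
At a node of this path whose segment has length $\ell$, acceptance from $p$ is a decomposition with at most $S$ elements.
Its primes are the satisfiable $\beta_\ell(p,r)$, and the corresponding subs express acceptance of the remaining word from $r$.

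Every decomposition occurs on one shape only, so the identical vtree rule holds.
The size is at most $2S^3+hS^3+(S+h+1)S^2=O(S^3\log(1+N/S^2))$.
\end{proof}

\section{The Hard Automaton}
\label{sec:hard}

The hard automaton checks that its input was produced by a linear shift register with $m$ bits of memory.
We choose the register so that two bursts of activity that overlap in time always output a $1$ at a common position.
This will force each part of a partition of the variables to use its own portions of the time axis, and each change from one portion to the next will cost about $m$ bits.

Throughout the rest of the paper,
\[
a=23,\qquad b=2^{20}-1,\qquad K=2^m,\qquad \Delta=8bm .
\]
We assume that $m$ is large enough that $m\ge a$ and $K\ge40\Delta$, and that $N\ge960\Delta$.

\subsection{Definition of the Automaton}
\label{sec:automaton}

A \emph{message} is a sequence $u=(u_t)_{t\in\mathbb{Z}}$ over $\Ftwo$ with finitely many ones.
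Its \emph{window} at time $t$ is the column vector $W_t(u)=(u_{t-m},\ldots,u_t)$.
If the first and last ones of $u$ are at times $t'$ and $t''$, its \emph{span} is $[t',t''+m]$.
The windows outside the span are zero.
A nonzero message is \emph{connected} if all windows in its span are nonzero.
Cutting between consecutive ones at distance more than $m+1$ writes every message as a sum of connected messages with disjoint spans, which we call its \emph{components}.

Given a matrix $G\in\Ftwo^{20\times(m+1)}$, we say that $u$ is \emph{silent} at time $t$ if $GW_t(u)=0$.

\begin{lemma}
\label{lem:generator}
There is a matrix $G$ with the following properties.
\begin{enumerate}
\item Its first $a$ columns have rank $20$, and so do its last $a$ columns.
\item A connected message is silent at most $|J|/4$ times in any prefix or suffix $J$ of its span.
\item A connected message is silent at most $(|J|+m)/4$ times in any subinterval $J$ of its span.
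\end{enumerate}
\end{lemma}

A random matrix has these properties with positive probability.
The difficulty is that the same $G$ is used at all times, so the outputs are not independent.
We deal with this by cutting the span into maximal runs of linearly independent windows, and observing that there are few possible short runs.
The full proof is in the Appendix.

Fix such a $G$, and list the nonzero row vectors in $\Ftwo^{20}$ as $\lambda_1,\ldots,\lambda_b$.
At time $t$, the message $u$ outputs the $b$ bits
\[
c_{t,j}(u)=\lambda_jGW_t(u)\qquad(1\le j\le b).
\]
By property~2, a connected message is not silent at the first time of its span.
Thus the last column of $G$ is nonzero, and we choose $\lambda_1$ so that its product with this column is $1$.

Let $T=\lfloor N/b\rfloor$.
For $t\in[0,T-1]$, the variable $X_{bt+j}$ has \emph{time} $t$ and holds the bit $c_{t,j}$.
The fewer than $b$ remaining variables are \emph{trailing} and hold $0$.
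Let $\code\subseteq\Ftwo^{\bX}$ be the linear code obtained in this way from the messages supported in $[0,T-m-1]$.
A nonzero message outputs $2^{19}$ ones at the first time of its span.
Therefore $\dim\code=T-m$, and no two codewords differ in exactly one variable.

\begin{lemma}
\label{lem:automaton}
There is an automaton with at most $2bK$ states, independent of $N$, whose accepted words of length $N$ are the words of $\code$.
\end{lemma}
\begin{proof}
The states are a rejecting sink, the pairs $(w,0)$ with $w\in\Ftwo^m$, and the pairs $(W,j)$ with $W\in\Ftwo^{m+1}$ and $1\le j<b$.
On reading $x$ in state $(w,0)$, the automaton moves to $(W,1)$, where $W$ is the unique extension of $w$ by a last bit such that $\lambda_1GW=x$.
On reading $x$ in state $(W,j)$, it moves to $(W,j+1)$ if $x=\lambda_{j+1}GW$, and to the sink otherwise.
Here $(W,b)$ stands for $(w,0)$, where $w$ consists of the last $m$ bits of $W$.
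The initial state is $(0,0)$, and a pair is accepting iff its vector is zero.

A run that avoids the sink reads the output of a unique message starting at time $0$ or later.
It accepts after $N$ bits iff all message bits that it has read from time $T-m$ on are zero.
\end{proof}

\subsection{The Intersection Property}

\begin{lemma}
\label{lem:intersect}
If the spans of two connected messages $u$ and $u'$ intersect, then $c_{t,j}(u)=c_{t,j}(u')=1$ for some $t$ and $j$.
\end{lemma}
\begin{proof}
Let $J$ be the intersection of the spans.
We count the times in $J$ at which $u$ or $u'$ is silent, using Lemma~\ref{lem:generator}.
If neither span contains the other, $J$ is a prefix of one and a suffix of the other, so the count is at most $|J|/2$.
Otherwise $J$ is one of the two spans.
Then $|J|>m$, and the count is at most $|J|/4+(|J|+m)/4<|J|$.
In both cases, $GW_t(u)$ and $GW_t(u')$ are both nonzero for some $t$.
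For any two nonzero vectors over $\Ftwo$, some linear functional takes the value $1$ on both.
\end{proof}

\subsection{The Cost of a Partition}

Fix a partition $(\bZ_1,\bZ_2,\bZ_3)$ of $\bX$, and write $\kappa$ for $\kappa(\bZ_1,\bZ_2,\bZ_3)$.
For each $i$, consider the connected messages supported in $[0,T-m-1]$ whose codewords lie in $\code_i$, and take the union of their spans.
The maximal intervals of this union are the \emph{zones} of $\bZ_i$.
Codewords of $\code_i$ and $\code_{i'}$ have no common $1$ when $i\ne i'$.
So by Lemma~\ref{lem:intersect}, all zones of all three parts are pairwise disjoint.

A zone is \emph{long} if its length is at least $2m$.
A variable of $\bZ_i$ is \emph{settled} if its time lies in a long zone of $\bZ_i$.
Trailing variables are not settled.

\begin{lemma}
\label{lem:zones}
If there are $L$ long zones in total and $D$ variables are not settled, then
\[
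\kappa\ \ge\ (m-a)L-m-1+\frac{D}{2b}.
\]
\end{lemma}

The reason is that a zone $I$ contributes at most $|I|-m$ dimensions to its subcode.
In a long zone, the variables that belong to other parts impose further constraints, and apart from those near the ends of the zone, a constant fraction of these are independent.
The count is carried out in the Appendix.

Let $\bP$ consist of the first $2\Delta$ variables of $\bX$, and $\bQ$ of the last $2\Delta$.
Put $\varepsilon=2^{-4a-2}/b$.
The next lemma is the precise form of the informal argument in Sect.~\ref{sec:intro}.

\begin{lemma}
\label{lem:cost}
Every partition $(\bZ_1,\bZ_2,\bZ_3)$ of $\bX$ satisfies the following.
\begin{enumerate}
\item If $|\bZ_1|\ge\Delta$ and $|\bZ_2|\ge\Delta$, then $2^\kappa\ge\varepsilon K\min\{|\bZ_3|,K\}$.
\item If $|\bZ_1\cap\bP|\ge\Delta$, $|\bZ_1\cap\bQ|\ge\Delta$ and $|\bZ_2|\ge5\Delta$, then $2^\kappa\ge\varepsilon K^2\min\{|\bZ_3|,K\}$.
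\end{enumerate}
\end{lemma}
\begin{proof}
If $D\ge\Delta$, Lemma~\ref{lem:zones} gives $\kappa\ge3m-1$, which implies both bounds.
So assume $D<\Delta$.
Then every set of $\Delta$ variables contains a settled one.

In case~1, each of $\bZ_1$ and $\bZ_2$ has a long zone.
In case~2, choose settled variables in $\bZ_1\cap\bP$, in $\bZ_2\setminus(\bP\cup\bQ)$ and in $\bZ_1\cap\bQ$.
Their times satisfy $t\le t'\le t''$.
A zone of $\bZ_1$ containing both $t$ and $t''$ would contain $t'$, which lies in a zone of $\bZ_2$.
Hence the three times lie in three different long zones.

Thus $\bZ_1$ and $\bZ_2$ together have at least $z$ long zones, where $z=2$ in case~1 and $z=3$ in case~2.
If $\bZ_3$ has a long zone, then $L\ge z+1$, and Lemma~\ref{lem:zones} gives $2^\kappa\ge2^{-4a-1}K^z$.
Otherwise $D\ge|\bZ_3|$.
Using $2^x\ge x$, we then obtain
\[
2^\kappa\ \ge\ 2^{-4a-1}K^{z-1}2^{|\bZ_3|/(2b)}\ \ge\ \varepsilon K^{z-1}|\bZ_3|. \qedhere
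\]
\end{proof}

\section{Lower Bounds for Every Vtree}
\label{sec:lower}

Fix a vtree and a VS-SDD $(\alpha,k)$ that represents an encoding of the characteristic function of $\code$.
For a vtree node $v$, let $\bX_v$ be the set of variables of $\bX$ below $v$, and put $n(v)=|\bX_v|$.
Call $v$ \emph{branching} if both of its children have variables of $\bX$ below them.
A branching node partitions $\bX$ into the variables outside $v$, those below its left child, and those below its right child.
We write $\kappa(v)$ for the value of $\kappa$ on this partition.

\subsection{From Partitions to Size}

\begin{lemma}
\label{lem:path}
Let $U$ be a set of branching nodes that lie on one root-to-leaf path.
Then $|\alpha|\ge\sum_{v\in U}2^{\kappa(v)}$.
If the vtree has no variables outside $\bX$, this holds without the identical vtree rule.
If $(\alpha,k)$ is an SDD, it holds for every set $U$ of branching nodes.
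\end{lemma}
\begin{proof}
A \emph{certificate} is a tree obtained as follows.
Start at $(\alpha,k)$, select one element of every decomposition reached, and continue into both its prime and its sub, never reaching $\bot$.
An assignment satisfies $\langle\alpha,k\rangle$ iff it satisfies all literals of some certificate.

A certificate mentions each variable at most once, so its literals are satisfiable.
It mentions every variable of $\bX$, since otherwise two codewords would differ in exactly one variable.
Hence every certificate spells a codeword on $\bX$, and every codeword is spelled by some certificate.

Let $v$ be branching, and choose a variable of $\bX$ below each child of $v$.
In any certificate, the paths to these two variables separate at a decomposition occurring at their lowest common ancestor, which is $v$.
The element selected there divides the certificate into three pieces: the piece below the prime, the piece below the sub, and the rest.
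The first two mention only variables in the left and the right subtree of $v$, respectively.
The rest mentions only variables outside $v$, because each of its branches leaves the path to $v$ at a proper ancestor of $v$ and enters the other subtree.

Among the certificates that select a given element at $v$, the three pieces can be exchanged independently.
The codewords spelled by these certificates therefore form a box.
These boxes cover $\code$.
By Lemma~\ref{lem:box}, at least $2^{\kappa(v)}$ stored elements are selected at $v$.

It remains to check that no stored decomposition is counted for two nodes of $U$.
For an SDD this is immediate.
Two nodes on one path have non-isomorphic subtrees, so the identical vtree rule also excludes it.
Finally, suppose that the rule is dropped and all variables are in $\bX$.
If a decomposition $\beta$ occurs at $v$ in a certificate, the literals reachable from this occurrence are located at exactly the leaves below $v$.
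So $n(v)$ is the number of distinct sums of the labels $d_i,e_i$ along the paths from $\beta$ to literals.
This number depends only on $\beta$, while $n(v)$ strictly decreases along a path.
\end{proof}

\subsection{Finding an Expensive Path}

From now on, we delete the leaves outside $\bX$ and the subtrees that become empty, and we suppress the nodes with one child.
The result is a full binary tree with $N$ leaves whose internal nodes are the branching nodes.
Lemma~\ref{lem:path} applies to each of its downward paths.

Call a node $v$ \emph{inner} if $\bX_v$ contains at most half of $\bP$ and at most half of $\bQ$.
All leaves are inner, the root is not, and the descendants of an inner node are inner.
Let $\ell$ be the maximum of $n(v)$ over the inner nodes.
A large $\ell$ is expensive because a large inner subtree must be built.
A small $\ell$ is expensive because many inner subtrees must be joined.

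\begin{lemma}
\label{lem:build}
If $\ell\ge40\Delta$, then $|\alpha|\ge\frac{\varepsilon}{2}K^3\ln(1+\ell/K)$.
\end{lemma}
\begin{proof}
Put $\varphi(n)=K\ln(1+n/K)$.
Start at an inner node with $\ell$ leaves, and move to a larger child as long as the current node has at least $10\Delta$ leaves.
Consider a node $v$ from which we move.
Let $n=n(v)$, and let $j\le n/2$ be the number of leaves of the other child.

Apply Lemma~\ref{lem:cost}(2), taking $\bZ_1=\bX\setminus\bX_v$ and taking $\bZ_2$ to be the variables of the larger child.
This gives $2^{\kappa(v)}\ge\varepsilon K^2\min\{j,K\}$.
On the other hand,
\[
\varphi(n)-\varphi(n-j)\ \le\ \frac{Kj}{K+n-j}\ \le\ \min\{j,K\}.
\]
Summing along the path and using Lemma~\ref{lem:path}, we get $|\alpha|\ge\varepsilon K^2(\varphi(\ell)-\varphi(10\Delta))$.
Since $40\Delta\le K$, concavity gives $\varphi(\ell)\ge\varphi(40\Delta)\ge40\Delta\ln2>20\Delta\ge2\varphi(10\Delta)$.
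Hence $|\alpha|\ge\varepsilon K^2\varphi(\ell)/2$.
\end{proof}

\begin{lemma}
\label{lem:join}
If $\ell\le N/24$, then $|\alpha|\ge\frac{\varepsilon}{4}KN\min\{1,K/\ell\}$.
\end{lemma}
\begin{proof}
The nodes containing more than half of $\bP$ form a downward path from the root, and so do those containing more than half of $\bQ$.
The maximal inner subtrees partition the leaves, and the parent of each lies on one of these two paths.
So for one of the paths, the inner children of its nodes have at least $N/2$ leaves in total.
The last node of this path has at most two inner children, and every other node has at most one.

Discard the last node.
Also discard the shortest initial segment of the path whose inner children have at least $\Delta$ leaves in total; it exists because $N/2-2\ell\ge\Delta$.
This loses at most $\Delta+3\ell\le N/4$ leaves.
Let $U$ consist of the remaining nodes that have an inner child, and for $v\in U$ let $j(v)\le\ell$ be the number of leaves of that child.
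Then $\sum_{v\in U}j(v)\ge N/4$.

For $v\in U$, at least $\Delta$ variables lie outside $v$, and more than $\Delta$ lie below its child on the path.
Lemma~\ref{lem:cost}(1) gives
\[
2^{\kappa(v)}\ \ge\ \varepsilon K\min\{j(v),K\}\ \ge\ \varepsilon K\,j(v)\min\{1,K/\ell\}.
\]
The claim follows from Lemma~\ref{lem:path}.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $S$, choose $m$ such that $2bK\le S<4bK$, and let $\aut_S$ be the automaton of Lemma~\ref{lem:automaton}.
The assumptions of Sect.~\ref{sec:hard} hold if $S_0$ is large enough and $C_0=7680b$.

For part~1, we show that
\begin{equation}
\label{eq:goal}
|\alpha|\ \ge\ \tfrac{\varepsilon}{8}K^3\ln(1+N/K^2).
\end{equation}
This suffices because $S/(4b)<K\le S$.
There are three cases.

(i) $\ell>N/24$.
Then $\ell\ge40\Delta$, and $\ell/K\ge N/K^2$ because $K\ge24$.
Lemma~\ref{lem:build} gives~\eqref{eq:goal}.

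(ii) $\ell\le N/24$ and $\ell\le K$.
Lemma~\ref{lem:join} gives $|\alpha|\ge\varepsilon KN/4$, and~\eqref{eq:goal} follows from $x\ge\ln(1+x)$.

(iii) $K<\ell\le N/24$.
Both lemmas apply, and averaging them gives
\[
|\alpha|\ \ge\ \tfrac{\varepsilon}{8}K^3\Bigl(\ln\bigl(1+\tfrac{\ell}{K}\bigr)+\tfrac{N}{K\ell}\Bigr)
\ \ge\ \tfrac{\varepsilon}{8}K^3\ln\Bigl(\bigl(1+\tfrac{\ell}{K}\bigr)\bigl(1+\tfrac{N}{K\ell}\bigr)\Bigr).
\]
The product inside the logarithm is at least $1+N/K^2$, which proves~\eqref{eq:goal}.

The identical vtree rule was used only through Lemma~\ref{lem:path}, so the second sentence of part~1 follows as well.

For part~2, let $(\alpha,k)$ be an SDD.
Call a node \emph{big} if it has at least $2\Delta$ leaves.
For a big node $w$, let $j(w)$ be the number of leaves of its smaller child.
Let $\psi(v)$ be the sum of $\min\{j(w),2\Delta\}$ over the big nodes $w$ in the subtree of $v$.

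We claim that $\psi(v)\ge n(v)-2\Delta$.
This is clear if $v$ is not big.
Otherwise let the children of $v$ have $n'$ and $j$ leaves, where $n'\ge j$, and use induction.
If $j\ge2\Delta$, then $\psi(v)\ge(n'-2\Delta)+(j-2\Delta)+2\Delta$.
If $j<2\Delta$, then $\psi(v)\ge(n'-2\Delta)+j$.
Both expressions equal $n(v)-2\Delta$.

Now choose $v$ with $N/3\le n(v)\le2N/3$, by descending into larger children.
Each big node $w$ in its subtree has at least $\Delta$ variables outside it and at least $\Delta$ below its larger child.
Lemmas~\ref{lem:cost}(1) and~\ref{lem:path}, together with $2\Delta\le K$, give
\[
|\alpha|\ \ge\ \varepsilon K\psi(v)\ \ge\ \varepsilon K(N/3-2\Delta)\ =\ \Omega(SN). \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For large $S$ and $N\ge C_0\log S$, the worst-case VS-SDD size of an $S$-state automaton over $N$ binary steps is $\Theta(S^3\log(1+N/S^2))$, while the worst-case SDD size is $\Theta(SN)$.
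Neither the choice of the vtree nor auxiliary variables can improve these bounds.
The proof of the lower bounds never uses the exclusiveness or exhaustiveness of the primes, so giving up determinism does not help either.

Three questions remain.
First, we do not know the worst case for compressed VS-SDDs when $N$ is much larger than $S^2$.
Second, it would be useful to have explicit hard automata with moderate constants.
Third, our proof relies on a structure having only one meaning at each vtree node.
It does not cover diagrams whose edges may also negate or permute variables, such as those of~\cite{bart,xbdd}.

\begin{thebibliography}{99}

\bibitem{bart}
A.~Bart, F.~Koriche, J.-M. Lagniez, and P.~Marquis.
Symmetry-driven decision diagrams for knowledge compilation.
In {\em ECAI}, 2014.

\bibitem{bollig}
B.~Bollig and I.~Wegener.
Asymptotically optimal bounds for {OBDDs} and the solution of some basic {OBDD} problems.
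ECCC Report TR99-048, 1999.

\bibitem{bova}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In {\em IJCAI}, 2016.

\bibitem{bryant}
R.~E. Bryant.
Graph-based algorithms for {Boolean} function manipulation.
{\em IEEE Trans. Comput.}, C-35:677--691, 1986.

\bibitem{burch}
J.~R. Burch, E.~M. Clarke, K.~L. McMillan, D.~L. Dill, and L.~J. Hwang.
Symbolic model checking: $10^{20}$ states and beyond.
{\em Inf. Comput.}, 98, 1992.

\bibitem{cohen}
G.~Cohen and A.~Lempel.
Linear intersecting codes.
{\em Discrete Math.}, 56, 1985.

\bibitem{darwiche}
A.~Darwiche.
{SDD}: a new canonical representation of propositional knowledge bases.
In {\em IJCAI}, 2011.

\bibitem{decolnet}
A.~de~Colnet and S.~Mengel.
Lower bounds for approximate knowledge compilation.
In {\em IJCAI}, 2020. arXiv:2011.13721.

\bibitem{duris}
P.~\v{D}uri\v{s}, J.~Hromkovi\v{c}, S.~Jukna, M.~Sauerhoff, and G.~Schnitger.
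On multi-partition communication complexity.
{\em Inf. Comput.}, 194, 2004.

\bibitem{forney}
G.~D. Forney, Jr.
Codes on graphs: constraint complexity of cycle-free realizations of linear codes.
{\em IEEE Trans. Inf. Theory}, 49, 2003.

\bibitem{xbdd}
Y.~Gan, J.~Yu, S.~Ying, Y.~Li, and X.~Hong.
{XBDD}: a highly optimized {ROBDD} with per-edge variable-flip maps.
arXiv:2609.36778, 2026.

\bibitem{host}
S.~H\"ost, R.~Johannesson, K.~Sh. Zigangirov, and V.~V. Zyablov.
Active distances for convolutional codes.
{\em IEEE Trans. Inf. Theory}, 45, 1999.

\bibitem{kashyap}
N.~Kashyap.
On minimal tree realizations of linear codes.
arXiv:0711.1383, 2007.

\bibitem{massey}
J.~L. Massey.
Shift-register synthesis and {BCH} decoding.
{\em IEEE Trans. Inf. Theory}, 15, 1969.

\bibitem{mengel}
S.~Mengel and H.~Vinall-Smeeth.
A lower bound on unambiguous context free grammars via communication complexity.
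arXiv:2412.03199, 2024.

\bibitem{vssdd}
K.~Nakamura, S.~Denzumi, and M.~Nishino.
Variable shift {SDD}: a more succinct sentential decision diagram.
In {\em SEA}, 2020. arXiv:2004.02502.

\bibitem{pipat}
K.~Pipatsrisawat and A.~Darwiche.
A lower bound on the size of decomposable negation normal form.
In {\em AAAI}, 2010.

\bibitem{cflobdd}
M.~A. Sistla, S.~Chaudhuri, and T.~Reps.
{CFLOBDDs}: context-free-language ordered binary decision diagrams.
{\em ACM Trans. Program. Lang. Syst.}, 46, 2024.

\bibitem{zhireps}
X.~Zhi and T.~Reps.
Polynomial bounds of {CFLOBDDs} against {BDDs}.
arXiv:2406.01525, 2024.

\end{thebibliography}

\appendix

\section{Appendix: Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:generator}]
A \emph{forward run} of length $r\ge1$ is a linearly independent tuple $(W_t(u),\ldots,W_{t+r-1}(u))$, for some message $u$ and time $t$, such that $W_{t+r}(u)$ is a linear combination of its members.
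A \emph{backward run} is defined in the same way, with $W_{t-1}(u)$ in place of $W_{t+r}(u)$.
Every run has length at most $m+1$.

\begin{claim}
As tuples of vectors, there are at most $4^r$ forward runs and at most $4^r$ backward runs of length $r$.
\end{claim}
\begin{claimproof}
Suppose $W_{t+r}(u)=\sum_{i=0}^{r-1}\gamma_iW_{t+i}(u)$.
Reading this equation coordinate by coordinate gives
\[
u_{s+r}=\sum_{i=0}^{r-1}\gamma_iu_{s+i}\qquad\text{for all }s\in[t-m,t].
\]
Hence the $r$ coefficients $\gamma_i$ and the $r$ bits $u_{t-m},\ldots,u_{t-m+r-1}$ determine $u$ on $[t-m,t+r]$, and thus determine the run.
Reversing time gives the bound for backward runs.
\end{claimproof}

Choose $G$ uniformly at random.
The images under $G$ of the members of a run are independent and uniform in $\Ftwo^{20}$.
For a run of length $r$, the probability that more than $r/4$ of the images are zero is therefore at most $2^r\cdot2^{-20r/4}=16^{-r}$.
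By the claim, the probability that this happens for some run is at most
\[
2\sum_{r\ge1}4^r\cdot16^{-r}=\frac23 .
\]
If the first $a$ columns have rank below $20$, some nonzero row vector annihilates them.
This has probability less than $2^{20-a}=1/8$, and the same holds for the last $a$ columns.
Since $2/3+1/4<1$, there is a matrix $G$ that has property~1 and maps at most a quarter of the members of each run to zero.

Let $u$ be connected, and let $J$ be a nonempty subinterval of its span.
Starting at the first time of $J$, take the longest linearly independent sequence of consecutive windows.
It is nonempty because $u$ is connected, and it is a forward run by maximality.
Repeat from the next time until $J$ is covered.
All these runs lie within the span, since the windows outside it are zero.

The last run begins in $J$, so the runs have total length at most $|J|+m$.
This proves property~3.
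If $J$ is a suffix of the span, the runs cover exactly $J$, which proves property~2 for suffixes.
For a prefix, use backward runs starting from the last time of $J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zones}]
Let $I=[t_0,t_1]$ be a zone of $\bZ_i$.
Let $M_I$ be the space of messages supported in $[t_0,t_1-m]$, which has dimension $|I|-m$.
Call a variable \emph{foreign to} $I$ if its time lies in $I$ but it does not belong to $\bZ_i$.
Let $D_I$ be the number of these variables.
Each of them gives a linear functional $c_{t,j}$ on $M_I$; let $\rho_I$ be the rank of these functionals.

Suppose that the codeword of a message lies in $\code_i$.
The components of the message have disjoint spans, so the codeword of each component also lies in $\code_i$.
Each component therefore belongs to $M_I$ for some zone $I$ of $\bZ_i$, and it is annihilated by the functionals foreign to $I$.
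It follows that $\dim\code_i\le\sum_I(|I|-m-\rho_I)$, where $I$ ranges over the zones of $\bZ_i$.

Let $R$ be the number of times in $[0,T-1]$ that lie in no zone.
All zones are disjoint and $\dim\code=T-m$, so
\begin{equation}
\label{eq:zones}
\kappa+m\ \ge\ R+\sum_{I}(m+\rho_I),
\end{equation}
where $I$ now ranges over the zones of all three parts.

\begin{claim}
If $I$ is long, then $\rho_I\ge D_I/(2b)-a$.
\end{claim}
\begin{claimproof}
Fix $j$ and write $\lambda_jG=(g_0,\ldots,g_m)$, so that $c_{t,j}(u)=\sum_{s=0}^m g_su_{t-m+s}$.
Let $s_0$ and $s_1$ be the first and last indices with $g_s=1$.
By Lemma~\ref{lem:generator}(1), they exist and satisfy $s_0<a$ and $m-s_1<a$.
Consider the two subintervals
\[
J_1=[t_0+m-s_1,\ t_1-s_1]\qquad\text{and}\qquad J_0=[t_0+m-s_0,\ t_1-s_0]
\]
of $I$.
For $t\in J_1$, the latest message bit in $c_{t,j}$ has index $t-m+s_1\in[t_0,t_1-m]$.
These indices are distinct, so the functionals $c_{t,j}$ with $t\in J_1$ are linearly independent on $M_I$.
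The same holds for $J_0$, by considering the earliest message bit.
Thus each of $J_0$ and $J_1$ contains at most $\rho_I$ times $t$ for which $X_{bt+j}$ is foreign.

Since $|I|\ge2m\ge m+s_1-s_0$, there is no gap between $J_1$ and $J_0$.
Together they miss only $(m-s_1)+s_0<2a$ times of $I$.
So at most $2\rho_I+2a$ foreign variables have index $j$.
Summing over $j$ gives $D_I\le2b(\rho_I+a)$.
\end{claimproof}

We now account for the variables that are not settled, using the right-hand side of~\eqref{eq:zones}.
\begin{itemize}
\item A long zone $I$ contains $D_I$ such variables, and it contributes at least $m-a+D_I/(2b)$.
\item A zone $I$ that is not long contains $b|I|$ of them, and it contributes at least $m>b|I|/(2b)$.
\item A time outside all zones has $b$ of them, and it contributes $1>b/(2b)$.
\end{itemize}
Only the trailing variables remain, and there are fewer than $b$ of them.
Therefore $\kappa+m\ge(m-a)L+(D-b)/(2b)$, which implies the lemma.
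\end{proof}

\end{document}
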